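# 3BASiL at Any Penalty Growth Rate: Convergence and Stationarity of ADMM for Sparse plus Low-Rank Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

The 3-block ADMM method 3BASiL compresses a layer of a large language model into a sparse matrix plus a low-rank matrix. Its existing convergence guarantee requires penalties with $\sum_t1/\rho_t<\infty$ and an acceptance test on the low-rank update, and it gives no optimality property of the limit. We replace the summability condition by the requirement that the penalty eventually reach $40(1+C_L)\|H\|_2$, where $H$ is the layer Hessian and $C_L$ is the acceptance constant. This allows constant penalties, and the threshold is optimal up to an absolute factor. Above it, the known $O(1/\rho_t)$ increment bound still holds, and every run either converges with finite length or has components that tend to infinity. When $\sum_t1/\rho_t=\infty$, the limit is stationary unless the test rejects all late updates. A damped low-rank step removes both the test and this exception. When the components diverge, we show for almost every weight matrix that their sum still converges outside a negligible set of iterations. Examples show that divergence does occur, and that simply deleting the test can destroy convergence under every penalty schedule.

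## 1 Introduction

A common way to compress a pre-trained network is to replace each weight matrix $\widehat W$ by a sum $S+L$, with $S$ sparse and $L$ of low rank. Makni, Meng and Mazumder [1] compute this decomposition with 3BASiL, a 3-block Alternating Direction Method of Multipliers (ADMM). Their main theorem concerns non-decreasing penalties with $\sum_t1/\rho_t<\infty$, which we call *summable schedules*. It shows that the increments of $S$ and $L$ are $O(1/\rho_{t-1})$, so that $S+L$ converges. The later guarantees for quantization [3] and curvature-aware compression [4] make the same assumption.

Summability limits the total distance that the iterates can travel. They can therefore stop at a point that is not stationary, even on a one-variable quadratic. The assumption also excludes constant penalties. It is not guaranteed by the schedule used in the experiments of [1], which prescribes an increase only when the support changes.

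**Contributions.**

1. We prove a convergence theorem for the algorithm of [1] under every non-decreasing schedule that reaches an explicit threshold (Theorem 1). It contains the theorem of [1], gives a schedule-independent constant under a standard initialization, and identifies the limit. It also covers quantization constraints.
2. We give a damped low-rank update, of the same cost, that needs no acceptance test and has stationary limits for all such schedules that are not summable.
3. We describe runs whose components diverge. For almost every $\widehat W$, the compressed weights concentrate at a single asymptotically stationary matrix (Theorem 2).
4. We show that the threshold has the right order, that the low-rank update needs some safeguard, and that divergence cannot be excluded (Proposition 3).

## 2 Sparse plus Low-Rank decomposition with general penalty schedules

### 2.1 Problem formulation

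Let $\widehat W\in\mathbb R^{n\times m}$ be the pre-trained weights and $X$ the input activations. Put $H=X^\top X+\lambda I\succ0$ and $h=\|H\|_2$. We write $\|\cdot\|$ for the Frobenius norm and $\|A\|_H^2=\langle A,HA\rangle$. The layer-wise problem is
$$
\min_{S\in\mathcal S,\ L\in\mathcal L} f(S+L),\qquad f(Y)=\tfrac12\|Y-\widehat W\|_H^2,\qquad \mathcal L=\{L:\operatorname{rank}L\le r\}.\tag{1}
$$
We allow $\mathcal S=C_1\cup\dots\cup C_J$ to be any finite union of nonempty convex polyhedra, called *pieces*. For unstructured or N:M sparsity, the pieces are the coordinate subspaces of the admissible masks. Sparse matrices with clipped entries and finite quantization grids give bounded examples.

A feasible pair $(D,L)$, with gradient $G=\nabla f(D+L)$, is **stationary** if $-G\in N_{\mathcal S}(D)\cap N_{\mathcal L}(L)$. Here $N$ is the limiting normal cone [5]. To measure approximate stationarity, put $\mathcal N(L)=\{R:L^\top R=0,\ RL^\top=0\}$ and
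$$
\operatorname{res}(D,L)=\min_{j:\,D\in C_j}\operatorname{dist}\big(-G,N_{C_j}(D)\big)+\operatorname{dist}\big(G,\mathcal N(L)\big).
$$

### 2.2 The 3-block iteration and its low-rank rules

Start from $D_0\in\mathcal S$, $L_0\in\mathcal L$ and arbitrary $S_0,V_0$. The iteration of [1] is
$$
\begin{aligned}
S_{t+1}&=(H+\rho_tI)^{-1}\big(H(\widehat W-L_t)-V_t+\rho_tD_t\big),&
L^\star_{t+1}&=H^{-1/2}P_r\big(H^{1/2}(\widehat W-S_{t+1})\big),\\
D_{t+1}&=P_{\mathcal S}(S_{t+1}+V_t/\rho_t),&
V_{t+1}&=V_t+\rho_t(S_{t+1}-D_{t+1}).
\end{aligned}\tag{2}
$$
The maps $P_r$ and $P_{\mathcal S}$ return a nearest point of $\mathcal L$ and $\mathcal S$, with ties broken arbitrarily. The candidate $L^\star_{t+1}$ minimizes $f(S_{t+1}+\cdot)$ over $\mathcal L$. Fix $C_L\ge0$ and set
$$
K=1+C_L,\qquad \rho_\star=40Kh .
$$
We consider three ways to choose $L_{t+1}$.

**Gated rule.** This is the rule of [1]. Set $L_{t+1}=L^\star_{t+1}$ if $\|L^\star_{t+1}-L_t\|\le C_L\|S_{t+1}-S_t\|$. Otherwise the candidate is rejected and $L_{t+1}=L_t$.

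**Damped rule.** With $\tau_t=\rho_t/(K\rho_\star)$, set
$$
L_{t+1}=H^{-1/2}P_r\Big(H^{1/2}\,\frac{\widehat W-S_{t+1}+\tau_tL_t}{1+\tau_t}\Big).
$$
This matrix minimizes $f(S_{t+1}+L)+\frac{\tau_t}2\|L-L_t\|_H^2$ over $\mathcal L$. The step uses one truncated SVD and no test, and $K\ge1$ is a free parameter.

**Exact rule.** Always set $L_{t+1}=L^\star_{t+1}$.

We call an index $t\ge1$ *fresh* unless $L_t$ results from a rejection.

### 2.3 Convergence of ADMM

Three features of (2) obstruct the usual analysis of nonconvex ADMM. The dual update follows a nonsmooth block, the gate can keep $L$ fixed for arbitrarily long, and the objective is not coercive in $(S,L)$.

Because of the last feature, the components may grow while cancelling each other. We say that a run **escapes** if $\|S_t\|\to\infty$ and $\|L_t\|\to\infty$ while $S_t+L_t$ stays bounded. Above the threshold $\rho_\star$, this is the only way in which convergence can fail. The proof is in Appendix A.

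**Theorem 1.** *Run (2) with the gated or the damped rule. Suppose that the penalties are positive and non-decreasing, and that $\rho_t\ge\rho_\star$ for some $t$.*

**(a) Increments.** *The values $f(D_t+L_t)$ converge, and there is a constant $C$ such that*
$$
\max\{\|S_{t+1}-S_t\|,\ \|L_{t+1}-L_t\|,\ \|S_{t+1}-D_{t+1}\|\}\le C/\rho_{t-1}\qquad(t\ge1).
$$
*The left side is also square-summable. Suppose in addition that $\rho_0\ge\rho_\star$, $S_0=D_0$ and $V_0=0$, and put $f_0=f(D_0+L_0)$. Then $f(D_t+L_t)\le\frac{81}{80}f_0$ for all $t$, and for the gated rule one can take $C=7K\sqrt{hf_0}$.*

**(b) Convergence.** *Either the run escapes, or $(S_t,D_t,L_t)$ has finite length and converges to a triple $(\bar S,\bar S,\bar L)$ with $\bar S\in\mathcal S$ and $\bar L\in\mathcal L$. Escape is impossible if $\sum_t1/\rho_t<\infty$, if $\mathcal S$ is bounded, or if $r=0$.*

**(c) Optimality.** *Suppose that the run converges and $\sum_t1/\rho_t=\infty$.*

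- *$\bar S$ minimizes $f(\cdot+\bar L)$ over a piece containing $\bar S$. If the penalties are bounded, it does so over every such piece, and hence is a local minimizer over $\mathcal S$.*
- *Under the damped rule, $(\bar S,\bar L)$ is stationary.*
- *Under the gated rule with infinitely many acceptances, $(\bar S,\bar L)$ is stationary and $\bar L$ is a global minimizer of $f(\bar S+\cdot)$ over $\mathcal L$.*

A summable schedule tends to infinity, so (a) and (b) contain Theorem 1 of [1]. The constant obtained there includes the factor $\exp\big(3(C_F+C_F^4)\sum_t1/\rho_t\big)$ with $C_F\ge\|H\widehat W\|$. The explicit constant in (a) involves neither the schedule nor the smallest eigenvalue of $H$.

The proof uses only the minimization properties of the updates and the fact that $f$ is a strongly convex quadratic. It therefore also applies to the two-sided loss of [4], with $h$ the norm of its Hessian. It covers the exact rule when there is a singular value gap.

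**Corollary.** *Run (2) with the exact rule, $1\le r<\min\{n,m\}$ and positive non-decreasing penalties. Put $A_t=H^{1/2}(\widehat W-S_t)$ and let $\gamma\in(0,1)$. Suppose that $\sigma_{r+1}(A_t)\le(1-\gamma)\sigma_r(A_t)$ for all large $t$, and that $\rho_t\ge40h/\gamma$ for some $t$. Then the conclusions of Theorem 1 for a gated run with no rejections hold, except for the explicit constants in (a).*

## 3 Compressed weights when the components diverge

The compressed layer depends only on $S+L$, which stays bounded in an escaping run. Since $\mathcal S+\mathcal L$ need not be closed [15], a limit of these sums may have no feasible decomposition. We call $Y$ **asymptotically stationary** if there are feasible pairs $(D^k,L^k)$ with
$$
D^k+L^k\to Y,\qquad (1+\|D^k\|)\operatorname{res}(D^k,L^k)\to0 .
$$
Thus the residual must decay faster than the components grow. We weight iteration $t$ by its relative step length $w_t=\|D_t-D_{t-1}\|/(1+\|D_t\|)$.

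**Theorem 2.** *Fix $H$, $\mathcal S$ and $r$. There is a nonzero polynomial $q$ with the following property. Suppose that $q(\widehat W)\ne0$, and consider any escaping run under the hypotheses of Theorem 1. Then exactly one cluster point $\bar W$ of $S_t+L_t$ is asymptotically stationary. For $\varepsilon>0$, put $\mathcal E_\varepsilon=\{t\ge1:\|S_t+L_t-\bar W\|\ge\varepsilon\}$.*

**(a)** *We have $\sum_tw_t=\infty$, while $\sum_{t\in\mathcal E_\varepsilon}w_t<\infty$ for every $\varepsilon$.*

**(b)** *There are infinitely many fresh indices $a_1<a_2<\cdots$. If the penalties are bounded, then $\sum_{k:\,a_k\in\mathcal E_\varepsilon}1/k<\infty$ for every $\varepsilon$. In particular,*
$$
\frac1k\sum_{i=1}^k\|S_{a_i}+L_{a_i}-\bar W\|\to0 .
$$

**(c)** *If some cluster point of $S_t+L_t$ is a local minimizer of $f$ on the closure of $\mathcal S+\mathcal L$, then $S_t+L_t\to\bar W$.*

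Under the damped rule, $a_k=k$. The exceptional set $\{q=0\}$ has measure zero and does not depend on the initialization or the schedule. The proof is in Appendix B.

## 4 Sharpness results

The following examples have $H=hI$, and $\mathcal S$ is the set of matrices with at most one nonzero entry. Schedules are positive and non-decreasing. The constructions are in Appendix C.

**Proposition 3.**

1. *(Threshold.) For every constant penalty with $\rho<h$ or $\rho\le(C_L-1)h$, some gated run violates the conclusion of Theorem 1(b).*
2. *(Exact rule.) For every schedule and every $h\le\rho_0/200$, some run of the exact rule is bounded and satisfies $\|(S_{t+1}+L_{t+1})-(S_t+L_t)\|\ge0.4$ for all $t$.*
3. *(Summable schedules.) For every summable schedule, some run with $r=0$ converges to a point that is not stationary.*
4. *(Escape.) Consider the damped rule, or the gated rule with $C_L\ge2$. For every non-summable schedule with $\rho_0\ge\rho_\star$, there is a nonempty open set of weights $\widehat W$ that admit an escaping run.*

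Since $\max\{1,C_L-1\}\ge K/3$, part 1 shows that $\rho_\star$ is within a factor $120$ of the best threshold for every $C_L$. Part 2 shows that the theorem of [1] becomes false if its acceptance test is simply deleted. Parts 3 and 4 show that the schedule conditions in Theorem 1(c) and (b) are exact. Part 4 also shows that Theorem 2 is not vacuous.

## 5 Related Work

**ADMM for layer-wise compression.** The summable-schedule argument appears for pruning in ALPS [2] and is extended in [1, 3, 4]. These theorems establish convergence without stationarity, and [4] retains the gate. For convex robust PCA, Lin, Chen and Ma [6] already identified $\sum_t1/\rho_t=\infty$ as the condition for reaching an optimal solution.

**Nonconvex ADMM with a fixed penalty.** Lyapunov analyses above a penalty threshold are given in [7, 8, 9], where smoothness of one block controls the dual increments. For $r=0$ and a constant penalty, (2) is a two-block method close to those of [7, 8], and we do not claim that case as new. Lin, Yang, Chen and Ma [10] treat two nonsmooth blocks under uniform prox-regularity, bounded sublevel sets and a subtransversality condition. The first two assumptions fail for (1) in general.

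**Finite-length arguments.** We use the Łojasiewicz inequality [11] in the manner of Attouch, Bolte, Redont and Soubeyran [12]. Proximal damping and the alternative between convergence and escape both appear in their analysis of alternating minimization. Extensions to skipped blocks assume bounded gaps between updates [13] or randomized selection [14]. The gate provides neither, and Lemma A.2 takes the place of these assumptions.

**Diverging components.** Tanner, Thompson and Vary [15] show that sparse plus low-rank approximation can be ill-posed, and observe divergence numerically. Our escape example is built on the standard $2\times2$ instance of this phenomenon. Asymptotic stationarity is modelled on the asymptotic critical values of Kurdyka, Orro and Simon [16]. Lemma B.2 adapts the classical proof that nearest points are generically unique, which differentiates the distance function. See [17] for generic uniqueness in related approximation problems. For escaping gradient flows, convergence in direction is proved in [18]. Theorem 2 instead concerns the bounded sum of the diverging components.

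## 6 Conclusion and limitations

The analysis of 3BASiL needs only a penalty of order $(1+C_L)\|H\|_2$, with no condition on its growth. The schedules that yield stationary limits are the non-summable ones, which the earlier theory excluded.

Several questions remain open. For escaping runs, we prove convergence of $S_t+L_t$ only for generic weights and, outside case (c) of Theorem 2, only after discarding a negligible set of iterations. We do not know whether the whole sequence always converges. The constant $40$ is not optimized. The analysis assumes exact truncated SVDs, and we have not evaluated the damped rule experimentally.

# Appendix

## A Proof of Theorem 1

Dividing $H$, $\rho_t$ and $V_t$ by $h$ leaves the primal iterates unchanged, so we take $h=1$ throughout the appendix. Let $\mu>0$ be the smallest eigenvalue of $H$. In Appendices A and B we discard finitely many iterations and assume $\rho_0\ge\rho_\star=40K$. The symbol $\lesssim$ hides constants that do not depend on iteration indices.

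For $t\ge1$, put $G_t=\nabla f(S_t+L_{t-1})$ and $Z_t=S_t+V_{t-1}/\rho_{t-1}$. The updates (2) give
$$
\begin{gathered}
\rho_{t-1}(S_t-D_{t-1})=-G_t-V_{t-1},\qquad Z_t=D_{t-1}-G_t/\rho_{t-1},\\
V_t=\rho_{t-1}(Z_t-D_t)=-G_t-\rho_{t-1}(D_t-D_{t-1}).
\end{gathered}\tag{3}
$$
Define
$$
\begin{gathered}
d_t=\|D_t-D_{t-1}\|,\quad s_t=\|S_t-S_{t-1}\|,\quad y_t=\|L_t-L_{t-1}\|_H/K,\\
e_t=\|S_t-D_t\|,\quad b_t=\|S_t-D_{t-1}\|.
\end{gathered}
$$
Let $p_t=y_t$ under the damped rule and $p_t=0$ under the gated rule. At $t=0$ we use the conventions
$$
G_0=\nabla f(S_0+L_0),\qquad e_0=\|S_0-D_0\|,\qquad y_0=0,\qquad d_0=\|G_0+V_0\|/\rho_0 .
$$
Our Lyapunov function contains no penalty factor:
$$
F_t=f(D_t+L_t),\qquad \Phi_t=F_t+K\big(10d_t^2+\tfrac32e_t^2+\tfrac18y_t^2\big),\qquad \delta_t=\Phi_{t-1}-\Phi_t .
$$
The proof rests on three lemmas, which are proved afterwards.

**Lemma A.1.** *For all $t\ge1$,*
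$$
s_t\le b_t+e_{t-1},\quad e_t\le b_t+d_t,\quad y_t\le s_t+p_t,\quad 39b_t\le40d_{t-1}+e_{t-1}+y_{t-1},\tag{4}
$$
$$
7b_t^2\le9d_{t-1}^2+\tfrac14e_{t-1}^2+\tfrac1{16}y_{t-1}^2\le\Phi_{t-1}-F_{t-1},\tag{5}
$$
$$
\delta_t\ge\frac{\rho_{t-1}}{10}d_t^2+\frac{\rho_{t-1}}{320}p_t^2+\frac1{16}\big(d_{t-1}^2+e_{t-1}^2+y_{t-1}^2\big).\tag{6}
$$

Hence $\Phi_t$ decreases to a limit $\Phi_*\ge0$, and $\sum_t\delta_t\le\Phi_0$. Put
$$
g_t=\rho_{t-1}(d_t+p_t)+\sqrt{\delta_t},\qquad \ell_t=\delta_t/g_t ,
$$
with $\ell_t=0$ if $\delta_t=0$. Inequality (6) gives $(d_t+p_t)g_t\lesssim\delta_t$. Together with (4) and (6), this yields
$$
d_t+s_t+y_t+e_t\lesssim\sqrt{\delta_t},\qquad \Phi_t-F_t\lesssim\delta_t,\qquad d_t+p_t\lesssim\ell_t .\tag{7}
$$

A *block* is a set $I=\{a,\dots,a'\}$ of positive integers in which no index after $a$ is fresh. Thus $L_t=L_a$ on $I$. Write $\delta(I)=\sum_{t\in I}\delta_t$, $\ell(I)=\sum_{t\in I}\ell_t$ and $\operatorname{res}_t=\operatorname{res}(D_t,L_t)$. The constants in the next lemma do not depend on the length of the block.

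**Lemma A.2.** *Every block satisfies $\ell(I)\lesssim\sqrt{\delta(I)}$. If its first index is fresh, then*
$$
\operatorname{res}_t\lesssim g_t+\sqrt{\delta(I)}\quad(t\in I),\qquad\sum_{t\in I}\ell_t\operatorname{res}_t\lesssim\delta(I).
$$

**Lemma A.3.** *For all $B>0$ and $v\in\mathbb R$, there are $c,\eta>0$ and $\theta\in[\frac12,1)$ such that*
$$
|f(D+L)-v|^\theta\le c\operatorname{res}(D,L)
$$
*for every feasible pair with $\|D\|\le B$ and $|f(D+L)-v|\le\eta$.*

**Proof of part (a).** By (7), $F_t\to\Phi_*$ and the three quantities in (a) are square-summable. By (5) and the Cauchy–Schwarz inequality, for $t\ge1$,
$$
\|G_t\|\le\sqrt{2F_{t-1}}+b_t\le\sqrt{(2+\tfrac17)\Phi_{t-1}}\le\tfrac32\sqrt{\Phi_0}.
$$
Since $D_t$ is a nearest point of $\mathcal S$ to $Z_t$, (3) gives $\|V_t\|\le\rho_{t-1}\|Z_t-D_{t-1}\|=\|G_t\|$.

Let $\Gamma=\max\{\frac32\sqrt{\Phi_0},\|V_0\|\}$. Then $b_{t+1}\le2\Gamma/\rho_t$ by (3), and $e_t\le2\Gamma/\rho_{t-1}$ by the dual update. Therefore $s_{t+1}\le4\Gamma/\rho_{t-1}$.

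Under the gated rule, $\|L_{t+1}-L_t\|\le C_Ls_{t+1}$. Under the damped rule, minimality of $L_{t+1}$ and convexity of $f$ give
$$
\tfrac{\mu\tau_t}2\|L_{t+1}-L_t\|^2\le f(S_{t+1}+L_t)-f(S_{t+1}+L_{t+1})\le\Gamma\|L_{t+1}-L_t\|,
$$
so $\|L_{t+1}-L_t\|\lesssim1/\rho_t$.

If $S_0=D_0$ and $V_0=0$, then $e_0=0$ and $d_0\le\sqrt{2f_0}/(40K)$. Hence $F_t\le\Phi_0\le\frac{81}{80}f_0$ and $4\Gamma\le7\sqrt{f_0}$. Undoing the normalization gives the stated constant.

**Proof of part (b).** The sums $D_t+L_t$ are bounded because $F_t\le\Phi_0$, and $e_t\to0$. So the run escapes if $\|D_t\|\to\infty$. Assume otherwise. We first show that $\sum_t\ell_t<\infty$. If there are only finitely many fresh indices, this follows from Lemma A.2, so suppose there are infinitely many.

Fix $B>2+\liminf\|D_t\|$, apply Lemma A.3 with $v=\Phi_*$, and put $\Psi_t=\Phi_t-\Phi_*$. Let $I=\{a,\dots,a'\}$ be a block on which $\|D_t\|\le B$. Suppose that $a$ is fresh, and so large that $\Psi_{a-1}\le1$ and $|F_t-\Phi_*|\le\eta$ for all $t\ge a$.

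For $t\in I$, (7) gives $\Psi_{a-1}\lesssim|F_t-\Phi_*|+\delta(I)$. Since $\theta\ge\frac12$ and $\delta(I)\le1$, it follows that
$$
\Psi_{a-1}^\theta\lesssim\operatorname{res}_t+\sqrt{\delta(I)}.
$$
Multiply by $\ell_t$ and sum over $I$. Lemma A.2 yields $\ell(I)\Psi_{a-1}^\theta\lesssim\delta(I)=\Psi_{a-1}-\Psi_{a'}$. By concavity of $x\mapsto x^{1-\theta}$,
$$
\ell(I)\lesssim\Psi_{a-1}^{1-\theta}-\Psi_{a'}^{1-\theta}.\tag{8}
$$
This also holds when $\Psi_{a-1}=0$, because then $\ell(I)=0$.

By Lemma A.2 and (7), the distance travelled by $D_t$ within a block tends to zero as the start of the block tends to infinity. So there are arbitrarily large fresh indices $a$ with $\|D_a\|\le B-1$. Suppose that $T>a$ is the first later index with $\|D_T\|>B$. Split $\{a,\dots,T-1\}$ into blocks at its fresh indices and sum (8):
$$
1<\sum_{t=a+1}^Td_t\lesssim\Psi_{a-1}^{1-\theta}+\sqrt{\Psi_{a-1}} .
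$$
This is impossible for large $a$. Thus $\|D_t\|\le B$ for all $t\ge a$, and summing (8) gives $\sum_t\ell_t<\infty$.

By (7), $\sum_t(d_t+p_t)<\infty$. For $t\ge3$, (4) implies
$$
39b_t\le2b_{t-1}+b_{t-2}+41d_{t-1}+d_{t-2}+p_{t-1}.
$$
Summing shows that $\sum_tb_t<\infty$. Then $e_t$, $s_t$ and $y_t$ are summable by (4). This proves finite length. The limit is feasible because $\mathcal S$ and $\mathcal L$ are closed.

If the schedule is summable, $S_t$ is bounded by (a). If $\mathcal S$ is bounded or $r=0$, then $D_t$ is bounded. In each case there is no escape.

**Proof of part (c).** Put $\bar G=\nabla f(\bar S+\bar L)$. By (6), $\sum_t\rho_{t-1}(d_t+p_t)^2<\infty$. Since $\sum_t1/\rho_t=\infty$, there is a subsequence $\mathcal T$ along which $\rho_{t-1}(d_t+p_t)\to0$. By (3), $V_t\to-\bar G$ along $\mathcal T$.

The matrix $V_t=\rho_{t-1}(Z_t-D_t)$ is normal at $D_t$ to $\mathcal S$ and to every piece containing $D_t$. Some piece $C_j$ contains $D_t$ for infinitely many $t\in\mathcal T$. Passing to the limit gives $-\bar G\in N_{\mathcal S}(\bar S)\cap N_{C_j}(\bar S)$. By convexity, $\bar S$ is optimal on $C_j$.

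If $\rho_t\to\bar\rho<\infty$, then (3) shows that $\bar S$ is a nearest point of $\mathcal S$ to $\bar S-\bar G/\bar\rho$. Hence $-\bar G$ is normal to every piece containing $\bar S$.

At a fresh index, $L_t$ minimizes over $\mathcal L$ a smooth function whose gradient at $L_t$ is
$$
R_t=\begin{cases}\nabla f(S_t+L_t)&\text{(gated)},\\ \nabla f(S_t+L_t)+\tau_{t-1}H(L_t-L_{t-1})&\text{(damped)}.\end{cases}\tag{9}
$$
Thus $-R_t\in N_{\mathcal L}(L_t)$. We have $R_t\to\bar G$ along $\mathcal T$ in the damped case, and along the accepted indices in the gated case. So $-\bar G\in N_{\mathcal L}(\bar L)$. In the gated case, the inequalities $f(S_t+L_t)\le f(S_t+L)$ for $L\in\mathcal L$ also pass to the limit. ∎

### A.1 Proof of Lemma A.1

Write $\rho=\rho_{t-1}$, $\Delta D=D_t-D_{t-1}$, $\Delta L=L_t-L_{t-1}$ and $E=S_t-D_t$.

The first two bounds in (4) are triangle inequalities. The third holds because $y_t\le s_t$ under the gated rule and $y_t=p_t$ under the damped rule. By (3) and monotonicity of the penalties, or by the definition of $d_0$ when $t=1$, we have $\|G_{t-1}+V_{t-1}\|\le\rho d_{t-1}$. Also $\|G_t-G_{t-1}\|\le s_t+Ky_{t-1}$. Since $\rho\ge40K$, the first identity in (3) gives
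$$
b_t\le d_{t-1}+\tfrac1{40}(s_t+y_{t-1})\le d_{t-1}+\tfrac1{40}(b_t+e_{t-1}+y_{t-1}).
$$
This completes (4). Inequality (5) follows from
$$
(40d+e+y)^2\le\big(\tfrac{1600}9+20\big)\big(9d^2+\tfrac14e^2+\tfrac1{16}y^2\big)
\qquad\text{and}\qquad 7\big(\tfrac{1600}9+20\big)<39^2 .
$$

We turn to (6). Expanding $\|D_t-Z_t\|^2\le\|D_{t-1}-Z_t\|^2$ gives $\langle G_t,\Delta D\rangle\le-\frac\rho2d_t^2$. Since $f$ is quadratic,
$$
f(D_t+L_{t-1})-F_{t-1}=\langle G_t-HE,\Delta D\rangle-\tfrac12\|\Delta D\|_H^2\le-\tfrac\rho2d_t^2+\tfrac12e_t^2 ,
$$
$$
F_t-f(D_t+L_{t-1})=\big[f(S_t+L_t)-f(S_t+L_{t-1})\big]-\langle HE,\Delta L\rangle .
$$
Under the gated rule the bracket is at most $0$, and $y_t\le s_t$. Under the damped rule it is at most $-\frac K2\frac{\rho}{\rho_\star}y_t^2$. In both cases it is at most
$$
\tfrac K2(s_t^2-y_t^2)-\xi,\qquad\text{where }\ \xi=\tfrac K2\big(\tfrac\rho{\rho_\star}-1\big)p_t^2 .
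$$
Use $|\langle HE,\Delta L\rangle|\le Ke_ty_t\le K(e_t^2+\frac14y_t^2)$ and $\frac12s_t^2\le b_t^2+e_{t-1}^2$. Adding the two changes in $f$ gives
$$
F_t-F_{t-1}\le-\tfrac\rho2d_t^2+K\big(\tfrac32e_t^2-\tfrac14y_t^2+b_t^2+e_{t-1}^2\big)-\xi .
$$
By the definition of $\Phi_t$,
$$
\delta_t\ge\big(\tfrac\rho2-10K\big)d_t^2-K(3e_t^2+b_t^2)+K\big(10d_{t-1}^2+\tfrac12e_{t-1}^2+\tfrac18y_{t-1}^2\big)+\tfrac K8y_t^2+\xi .
$$
Now $3e_t^2+b_t^2\le6d_t^2+7b_t^2$, so (5) yields
$$
\delta_t\ge\big(\tfrac\rho2-16K\big)d_t^2+K\big(d_{t-1}^2+\tfrac14e_{t-1}^2+\tfrac1{16}y_{t-1}^2\big)+\tfrac K8y_t^2+\xi .
$$
Finally, $\frac\rho2-16K\ge\frac\rho{10}$ and $\frac K8y_t^2+\xi\ge\frac K8\frac\rho{\rho_\star}p_t^2=\frac\rho{320}p_t^2$. ∎

### A.2 Proof of Lemma A.2

Let $v_j=\min_{D\in C_j}f(D+L_a)$. Fix $t\in I$ and a piece $C_j$ containing $D_t$. Then $V_t\in N_{C_j}(D_t)$, and (3) and (7) give
$$
\|\nabla f(D_t+L_t)+V_t\|\le e_t+Ky_t+\rho_{t-1}d_t\lesssim g_t .\tag{10}
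$$
For $D\in C_j$ we have $\langle V_t,D-D_t\rangle\le0$. By strong convexity,
$$
f(D+L_a)\ge F_t+\langle\nabla f(D_t+L_t)+V_t,\,D-D_t\rangle+\tfrac\mu2\|D-D_t\|^2 .
$$
Hence $0\le F_t-v_j\lesssim g_t^2$. Since $\Phi_{t-1}-F_t\lesssim\delta_t\le g_t^2$, we obtain $v_j\le\Phi_t\le\Phi_{t-1}$ and $\Phi_{t-1}-v_j\lesssim g_t^2$. If $\delta_t>0$, it follows that
$$
\ell_t\lesssim\frac{\delta_t}{\sqrt{\Phi_{t-1}-v_j}}\le2\Big(\sqrt{\Phi_{t-1}-v_j}-\sqrt{\Phi_t-v_j}\Big).
$$
The piece may change with $t$, so we introduce $\chi(x)=\sum_{i=1}^J\sqrt{(x-v_i)_+}$. Each summand is non-decreasing, so $\ell_t\lesssim\chi(\Phi_{t-1})-\chi(\Phi_t)$ for every $t\in I$. Telescoping gives
$$
\ell(I)\lesssim\chi(\Phi_{a-1})-\chi(\Phi_{a'})\le J\sqrt{\delta(I)} .
$$

Now let $a$ be fresh. For all square matrices $A,B$ of the appropriate sizes, the lines $u\mapsto L_a+uAL_a$ and $u\mapsto L_a+uL_aB$ lie in $\mathcal L$. So the gradient $R_a$ in (9) belongs to $\mathcal N(L_a)$.

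Under the damped rule, $I=\{a\}$ and $\|\nabla f(D_a+L_a)-R_a\|\le e_a+\tau_{a-1}Kp_a\lesssim g_a$. Under the gated rule, for $t\in I$,
$$
\|\nabla f(D_t+L_t)-R_a\|\le\|D_t-S_a\|\lesssim e_a+\ell(I)\lesssim\sqrt{\delta(I)} .
$$
With (10), this proves the bound on $\operatorname{res}_t$. Multiplying it by $\ell_t$ and summing gives $\sum_{t\in I}\ell_t\operatorname{res}_t\lesssim\delta(I)+\ell(I)\sqrt{\delta(I)}\lesssim\delta(I)$. ∎

### A.3 Proof of Lemma A.3

Let $\mathfrak F$ be the finite family of affine hulls of nonempty faces of the pieces. For $\mathcal F\in\mathfrak F$, let $\Pi_{\mathcal F}$ be the orthogonal projection onto its direction space. Normals to a polyhedron at $D$ are orthogonal to the smallest face containing $D$. So for every feasible pair, with $G=\nabla f(D+L)$, there are $\mathcal F\in\mathfrak F$ and $R\in\mathcal N(L)$ such that
$$
D\in\mathcal F,\qquad\|\Pi_{\mathcal F}G\|+\|G-R\|\le\operatorname{res}(D,L).\tag{11}
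$$

Using an SVD, write $L=UQ^\top$, where $U$ and $Q$ have $r$ columns and each carries the square roots of the singular values. Then $RQ=0$ and $R^\top U=0$. If $\|D\|\le B$ and $|f(D+L)-v|\le1$, the triple $(D,U,Q)$ lies in a fixed compact set.

Consider the polynomial $\varphi(D,U,Q)=f(D+UQ^\top)$ on $\mathcal F\times\mathbb R^{n\times r}\times\mathbb R^{m\times r}$. Its gradient is $(\Pi_{\mathcal F}G,\,GQ,\,G^\top U)$. By (11), $\|\nabla\varphi\|\lesssim\operatorname{res}(D,L)$ at these triples.

The Łojasiewicz inequality [11] states that near any point where an analytic function $\varphi$ equals $v$, one has $|\varphi-v|^\theta\le c\|\nabla\varphi\|$ for some $c>0$ and $\theta\in(0,1)$. Cover the part of $\{\varphi=v\}$ in our compact set by finitely many such neighbourhoods, for each $\mathcal F$. For small $\eta\le1$, they cover all points of the compact set with $|\varphi-v|\le\eta$. Taking the largest exponent, and raising it to $\frac12$ if necessary, proves the lemma. ∎

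### A.4 Proof of the Corollary

Put $B_t=P_r(A_t)=H^{1/2}L_t$. By the gap condition, $B_t$ is also a best rank-$r$ approximation of $B_t+(A_t-B_t)/(1-\gamma)$. Hence
$$
2\langle A_t-B_t,\,M-B_t\rangle\le(1-\gamma)\|M-B_t\|^2\qquad(M\in\mathcal L).
$$
Apply this at $t$ with $M=B_{t-1}$ and at $t-1$ with $M=B_t$. Adding the two inequalities and using Cauchy–Schwarz gives
$$
\gamma\|B_t-B_{t-1}\|\le\|A_t-A_{t-1}\|\le s_t .\tag{12}
$$
So $y_t\le s_t$ for large $t$, with $K=1/\gamma$. Apart from the explicit constant in (a), the proof of Theorem 1 uses the acceptance test only through this inequality. ∎

## B Proof of Theorem 2

We use the following standard facts [19, 20].

- Sets defined by first-order formulas over semialgebraic sets are semialgebraic. Semialgebraic families of nonempty sets have semialgebraic selections.
- The domain of a semialgebraic map has a finite cylindrical decomposition into cells on which the map is $C^1$.
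- In a semialgebraic family of functions of one variable, the number of intervals of monotonicity is uniformly bounded.
- A real-valued semialgebraic function of $\varepsilon>0$ is $O(\varepsilon^{-\nu})$ as $\varepsilon\to0$, for some $\nu$.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

Let $\Lambda$ be the set of pairs $(Y,R)$ such that, for every $\varepsilon>0$, there are $\mathcal F\in\mathfrak F$, $D\in\mathcal F$, $L\in\mathcal L$ and $\tilde R\in\mathcal N(L)$ with
$$
\|D+L-Y\|\le\varepsilon,\qquad\|\tilde R-R\|\le\varepsilon,\qquad(1+\|D\|)\|\Pi_{\mathcal F}\tilde R\|\le\varepsilon .\tag{13}
$$
This set is semialgebraic and does not depend on $\widehat W$. By (11), every asymptotically stationary $Y$ belongs to
$$
\mathcal K_1(\widehat W)=\{Y:(Y,H(Y-\widehat W))\in\Lambda\}.
$$
Let $\mathcal K_2(\widehat W)$ be the set of local minimizers of $f$ on the closure of $\mathcal S+\mathcal L$.

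**Lemma B.1.** *Every semialgebraic $C^1$ curve $u\mapsto(Y(u),R(u))$ in $\Lambda$, defined on an open interval, satisfies $\langle R(u),Y'(u)\rangle=0$.*

**Lemma B.2.** *There is a nonzero polynomial $q$ such that, whenever $q(\widehat W)\ne0$, the function $f$ is injective on each of $\mathcal K_1(\widehat W)$ and $\mathcal K_2(\widehat W)$.*

**Proof of the theorem.** The bounded sequences $S_t+L_t$ and $D_t+L_t$ have the same cluster points, and $f=\Phi_*$ at each of them. By Lemma B.2, at most one of these points is asymptotically stationary.

There are infinitely many fresh indices, since otherwise Lemma A.2 would bound the length of $(D_t)$. Put $I_k=\{a_k,\dots,a_{k+1}-1\}$ and $c_t=(1+\|D_t\|)\operatorname{res}_t$. By (7) and Lemma A.2,
$$
\sum_{t\ge a_1}w_tc_t=\sum_{t\ge a_1}d_t\operatorname{res}_t\lesssim\sum_k\delta(I_k)<\infty .\tag{14}
$$
On the other hand, $1+\|D_{t-1}\|\ge(1-w_t)(1+\|D_t\|)$. If $\sum_tw_t$ were finite, $D_t$ would be bounded. So $\sum_tw_t=\infty$, and (14) forces $\liminf c_t=0$. Thus an asymptotically stationary cluster point $\bar W$ exists.

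Fix $\varepsilon>0$. There is $c>0$ such that $c_t\ge c$ for all large $t\in\mathcal E_\varepsilon$. Otherwise a subsequence would give a second asymptotically stationary cluster point. Now (14) proves (a).

For (b), bounded penalties give $g_t\lesssim\sqrt{\delta_t}$. Lemma A.2 applied to $\{a_k\}$ then gives $\operatorname{res}_{a_k}^2\lesssim\delta_{a_k}$. The same lemma and Cauchy–Schwarz give
$$
1+\|D_{a_k}\|\lesssim1+\sum_{i\le k}\sqrt{\delta(I_i)}\lesssim\sqrt k .
$$
So $c^2\le c_{a_k}^2\lesssim k\,\delta_{a_k}$ for all large $k$ with $a_k\in\mathcal E_\varepsilon$. Hence $1/k$ is summable over these $k$. By Kronecker's lemma they have density zero, and boundedness of $S_t+L_t$ gives the convergence of the averages.

For (c), let $Y$ be a cluster point in $\mathcal K_2(\widehat W)$. All cluster points lie in the closure of $\mathcal S+\mathcal L$ and have the same loss. Those close enough to $Y$ are therefore local minimizers too, so they equal $Y$ by Lemma B.2. A bounded sequence whose increments tend to zero has a connected cluster set. Hence $Y$ is the only cluster point, and $Y=\bar W$. ∎

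### B.1 Proof of Lemma B.1

By continuity, it suffices to find, inside any open subinterval, an interval on which $\langle R,Y'\rangle=0$.

Choose $\mathcal F,D,L,\tilde R$ satisfying (13) as semialgebraic functions of $(u,\varepsilon)$. Take a cylindrical decomposition over the $u$-axis adapted to these functions and to the rank of $L$, and consider an open cell whose lower boundary is $\varepsilon=0$. It contains a rectangle $U\times(0,\varepsilon_0)$, where $U$ is a nondegenerate compact interval inside the given subinterval. On this rectangle $D,L,\tilde R$ are $C^1$, while $\mathcal F$ and $\operatorname{rank}L$ are constant.

Put $Y_\varepsilon=D+L$. There is an integer $\nu$ such that, for all small $\varepsilon$:

- every entry of $D(\cdot,\varepsilon)$ and of $Y_\varepsilon-Y$ has at most $\nu$ intervals of monotonicity on $U$;
- $\max_{u\in U}\|D(u,\varepsilon)\|\le\varepsilon^{-\nu}$.

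Integrating entry by entry over the intervals of monotonicity gives
$$
\int_U\|\partial_u(Y_\varepsilon-Y)\|\,du\le2nm\nu\varepsilon,\qquad
\int_U\frac{\|\partial_uD\|}{1+\|D\|}\,du\le2nm\nu\log(1+\varepsilon^{-\nu}).
$$
Since the rank is constant, $\partial_uL$ has the form $AL+LB$ and is orthogonal to $\tilde R$. Also $\partial_uD$ is parallel to $\mathcal F$. By (13),
$$
|\langle\tilde R,\partial_uY_\varepsilon\rangle|=|\langle\Pi_{\mathcal F}\tilde R,\partial_uD\rangle|\le\varepsilon\,\frac{\|\partial_uD\|}{1+\|D\|}.
$$
Now write
$$
\langle R,Y'\rangle=\langle R-\tilde R,Y'\rangle+\langle\tilde R,\partial_u(Y-Y_\varepsilon)\rangle+\langle\tilde R,\partial_uY_\varepsilon\rangle .
$$
The matrices $Y'$ and $\tilde R$ are uniformly bounded on $U$. Therefore $\int_U|\langle R,Y'\rangle|\,du=O(\varepsilon\log(1/\varepsilon))$. Letting $\varepsilon\to0$ proves the claim. ∎

### B.2 Proof of Lemma B.2

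Fix $i\in\{1,2\}$. The set of weights $W$ for which two distinct points of $\mathcal K_i(W)$ have the same loss is semialgebraic. It suffices to show that it has empty interior.

Suppose not. Then on some open ball there are semialgebraic $C^1$ selections $Y_1(W)\ne Y_2(W)$ of $\mathcal K_i(W)$ for which the functions
$$
v_k(W)=\tfrac12\|Y_k(W)-W\|_H^2,\qquad k=1,2,
$$
coincide. Put $R_k=H(Y_k-W)$ and let $W$ move along a line. Then $\langle R_k,Y_k'\rangle=0$. For $i=1$ this is Lemma B.1. For $i=2$ it is the first-order condition at a local minimizer, since the curve $Y_k$ stays in the closure of $\mathcal S+\mathcal L$.

It follows that $v_k'=\langle R_k,Y_k'-W'\rangle=-\langle R_k,W'\rangle$, so $\nabla v_k=-R_k$. Since $v_1=v_2$, we get $R_1=R_2$ and hence $Y_1=Y_2$, a contradiction. ∎

## C Proof of Proposition 3

After normalization, $H=I$.

### C.1 A rotating low-rank component

For $z\in\mathbb C$, let
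$$
M(z)=\begin{pmatrix}\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&-\operatorname{Re}z\end{pmatrix}.
$$
This matrix has eigenvalues $\pm|z|$ and norm $\sqrt2|z|$. Take $r=1$ and $\widehat W=\operatorname{diag}(1,1,w)$. Given $\alpha_t<1$ and $z_t\ne0$, put $u_t=z_t/|z_t|$, $\beta_t=(1-\alpha_t+|z_t|)/2$ and
$$
S_t=\big(\alpha_tI_2-M(z_t)\big)\oplus w,\qquad L_t=\beta_t\big(I_2+M(u_t)\big)\oplus0,\qquad D_t=\operatorname{diag}(0,0,w).
$$
Then $L_t$ is the unique best rank-one approximation of $\widehat W-S_t$.

Choose $(\alpha_t,z_t)$ for $t=-1,0$, and set $V_0=\widehat W-S_0-L_{-1}$. While $D_t$ is unchanged, (3) gives $V_t=\widehat W-S_t-L_{t-1}$. The exact rule therefore preserves the form above, with
$$
\begin{aligned}
(\rho_t+1)\alpha_{t+1}&=\alpha_t-\beta_t+\beta_{t-1},\\
(\rho_t+1)z_{t+1}&=(|z_t|+\beta_t)u_t-\beta_{t-1}u_{t-1}.
\end{aligned}\tag{15}
$$
In both applications below, $G_t$ is supported on the upper block and is bounded independently of $w$. For large $w$, the projection of $Z_t=D_{t-1}-G_t/\rho_{t-1}$ is thus always $\operatorname{diag}(0,0,w)$, as required.

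### C.2 Proof of part 1

Suppose first that $\rho\le C_L-1$. Choose $\omega$ with $|\omega|=1$ and $\omega+\bar\omega=(\rho+2)/(\rho+1)$, and note that $\omega\ne1$. Then
$$
\alpha_t=0,\qquad z_t=\frac{\omega^t}{2\rho+1},\qquad\beta_t=\frac{\rho+1}{2\rho+1}
$$
solves (15). Here $L_{t+1}-L_t=-(\rho+1)(S_{t+1}-S_t)$, so the gate accepts every candidate. The run is bounded, and $S_t+L_t$ does not converge.

Suppose next that $\rho<1$. Take $r=0$ and $\widehat W=(1,1)^\top$. If the run converged, (3) would make $\bar S$ a projection of $\bar S-(\bar S-\widehat W)/\rho$ onto $\mathcal S$. By symmetry, let $\bar S=(x,0)^\top$. The projected vector is $(x-(x-1)/\rho,\ 1/\rho)^\top$, and its first entry must be the one retained. This forces $x=1$ and $1\ge1/\rho$, a contradiction. ∎

### C.3 Proof of part 2

Now $\rho_t\ge200$. Choose the two initial states so that
$$
|\alpha_t|\le0.01,\qquad0<|z_t|\le0.01
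$$
for $t=-1,0$, and so that $u_t=e^{i\vartheta_t}u_{t-1}$ with $\vartheta_t\in[\pi/4,5\pi/12]$ for $t=0$. We show by induction that these conditions persist.

They give $\beta_{t-1},\beta_t\in[0.495,0.51]$. By (15), $|\alpha_{t+1}|\le0.025/201$ and $|z_{t+1}|\le1.03/201$.

Put $\kappa=(|z_t|+\beta_t)/\beta_{t-1}$, so that $|\kappa-1|\le0.06$. By (15), $z_{t+1}$ is a positive multiple of $u_t(\kappa-e^{-i\vartheta_t})$. The last factor has positive imaginary part, so $z_{t+1}\ne0$, $\vartheta_{t+1}\in(0,\pi)$, and
$$
\cot\vartheta_{t+1}=\tan\frac{\vartheta_t}2+\frac{\kappa-1}{\sin\vartheta_t}\in[0.32,\,0.86]\subset\Big[\cot\frac{5\pi}{12},\ \cot\frac\pi4\Big].
$$
This closes the induction. Finally,
$$
\|L_t-L_{t-1}\|\ge\sqrt2\,\beta_{t-1}\sin\vartheta_t\ge0.495,\qquad\|S_t-S_{t-1}\|\le0.04 ,
$$
so each increment of $S_t+L_t$ has norm at least $0.4$. ∎

### C.4 Proof of part 3

Take $r=0$, $\widehat W=(1,0)^\top$, $S_0=D_0=(2,0)^\top$ and $V_0=0$. By induction, $V_t=0$ and $S_t=D_t=(x_t,0)^\top$, where
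$$
x_t=1+\prod_{s<t}(1+1/\rho_s)^{-1}.
$$
For a summable schedule, $\lim x_t>1$. The gradient at the limit is then nonzero on the support, so the limit is not stationary. ∎

### C.5 Proof of part 4

Let $r=1$ and let $x_0$ be large. For $|a|<1$, $b,c\in(1,2)$ and $0<\epsilon<1/x_0$, put
$$
A(x)=\begin{pmatrix}x&b\\c&-\epsilon\end{pmatrix},\qquad\widehat W=A(a).
$$
These weights form an open set. Start from $S_0=D_0=\widehat W-A(x_0)$, $L_0=P_1(A(x_0))$ and $V_0=0$.

For $x>0$, the singular values of $A(x)$ satisfy $x\le\sigma_1\le x+3$ and $\sigma_1\sigma_2=x\epsilon+bc$. Hence
$$
\frac1{x+3}\le\sigma_2(A(x))\le\epsilon+\frac4x .
$$
In particular $\sqrt{2f_0}\le5/x_0$. Since $\Phi_t\le\frac{81}{80}f_0$, for large $x_0$ we have $d_t,e_t,\sqrt{2F_t}\le\frac1{20}$ for all $t$.

We claim that $\widehat W-D_t=A(x_t)$ with $x_t\ge10$. Suppose this holds at $t-1$. The bound on $d_t$ keeps the $(1,1)$ entry of $D_t$ nonzero, so $\widehat W-D_t=A(x_t)$ with $x_t\ge9$. Then $1/(x_t+3)\le\sigma_2(A(x_t))\le\sqrt{2F_t}\le\frac1{20}$, which proves the claim.

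It follows that $\sigma_2(\widehat W-S_t)\le\frac12\sigma_1(\widehat W-S_t)$ for all $t$. By (12) with $\gamma=\frac12$ and induction, a gate with $C_L\ge2$ accepts every candidate.

Suppose that the run does not escape. By Theorem 1, it converges to a stationary pair. Put $A=\widehat W-\bar S=A(\bar x)$, with $\bar x\ge10$, and $\bar G=\bar L-A$. Stationarity gives $\bar G_{11}=0$ and $\bar G\in\mathcal N(\bar L)$. We have $\bar G\ne0$ because $A$ is invertible, and $\bar L\ne0$ because the loss is small. Therefore $-\bar G=\sigma uv^\top$ for a singular triple $(\sigma,u,v)$ of $A$, with $u_1v_1=0$.

Thus $(0,1)^\top$ is an eigenvector of $AA^\top$ or of $A^\top A$. This means $\bar xc=b\epsilon$ or $\bar xb=c\epsilon$, and both are impossible. Hence the run escapes. ∎
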